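\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Regret Trichotomy for Multi-Agent Bandits with Heavy-Tailed Rewards and Information Asymmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cooperative bandits with information asymmetry have been analyzed one information structure at a time. We classify all structures in which the team reward and the private measurements are known linear combinations of unknown payoff tables, and actions are seen through known noisy channels or not at all. When the noise has a finite moment of order $1+\eps$, the minimax regret without communication is $T^{1/(1+\eps)}$, $T^{(1+\eps)/(1+2\eps)}$ or $T$, up to logarithmic factors. The first rate holds exactly when every connected coalition can infer from its members' measurements how its own deviations change the team reward. The last holds exactly when some single player cannot. One algorithm attains both sublinear rates, with constants polynomial in the parameters of the structure when each table involves a bounded number of players. Hiding actions leaves the rate unchanged when every player measures the team reward, but it costs a power of $T$ already for three players who measure local sums.
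\end{abstract}

\section{Introduction}

In a cooperative multi-armed bandit, several players each choose one coordinate of a joint arm and try to collect as much reward as the best joint arm would. When they cannot exchange messages, what they can achieve depends on who observes what. The basic problem is to determine what each information structure costs in regret.

Three structures have received most of the attention \cite{cjj,changlu,nguyen,feng}: a common reward with hidden actions (Problem~A), independent copies of the reward with observed actions (Problem~B), and independent copies with hidden actions (Problem~C). Feng et al.~\cite{feng} treat them under the heavy-tailed noise of~\cite{bcl}. They obtain regret $O(\log T)$ for A and B and $O(\log^2T)$ for C. They ask whether this difference is real, and suggest factored rewards as a way around the exponential number of joint arms. In all three problems every player measures the reward of the entire team, whereas a unit in a large system typically measures only its surroundings.

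Two other lines of work allow richer feedback but have a single learner. Bandits on coordination graphs \cite{bargiacchi,verstraeten,jin} let a central controller see every local reward. Partial monitoring allows general feedback, and its classification theorem says that nontrivial finite games have minimax regret $\sqrt T$, $T^{2/3}$ or $T$ up to logarithms, according to local and global observability \cite{bartok,cleaning}. The linear version~\cite{kirschner} is the closest to our model. These criteria do not apply to a team, because a player who holds the information may be unable to pass it to the player who needs it.

Sending bits through rewards is a well-established idea in collision models \cite{sic,huang,gan}, where the model itself supplies the channel. In our setting a channel may be absent, one-way, arbitrarily weak or expensive to use, and the players do not know which. We ask which information structures allow learning in spite of this, and how fast.

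\textbf{Our contributions.} We answer the question for every linear model that attaches no prior meaning to action labels (Proposition~\ref{prop:label}). Theorems~\ref{thm:easy}--\ref{thm:hopeless}, summarized in Table~\ref{tab:summary}, give three classes, an explicit linear-algebraic test for membership, and matching upper and lower exponents. To our knowledge the classification is new even for Gaussian noise. Theorem~\ref{thm:log} gives the gap-dependent rates and, as a special case, removes the extra logarithm in Problem~C. The upper bounds rest on one principle: if two groups interact strongly enough to affect each other's choices, then they can exchange messages \emph{using only arms that are still nearly optimal}.

\begin{table}[t]
\caption{The three classes. Rates are up to logarithmic factors.}
\label{tab:summary}
\centering
\begin{tabular}{lccc}
\toprule
Self-evaluating? & \textbf{Easy} & \textbf{Hard} & \textbf{Hopeless}\\
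\midrule
Every player & Yes & Yes & No\\
Every connected coalition & Yes & No & No\\
\midrule
Minimax regret & $T^{\frac1{1+\eps}}$ & $T^{\frac{1+\eps}{1+2\eps}}$ & $T$\\
Finite variance ($\eps=1$) & $\sqrt T$ & $T^{2/3}$ & $T$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

\subsection{Heavy-tailed bandits with factored rewards}

Player $i\in[M]$ has a finite action set $\A_i$ containing two actions labeled $0$ and $1$. For $C\subseteq[M]$ put $\A_C=\prod_{i\in C}\A_i$, and let $\A=\A_{[M]}$. A \emph{coalition} is a nonempty set of players.

There is a finite set of \emph{factors} $e$, each with a scope $S_e\subseteq[M]$ and an unknown table $f_e:\A_{S_e}\to[-1,1]$. There are also $N\ge1$ \emph{sensors}. At the joint arm $a$, the mean team reward and the mean of sensor $s$ are
\[
\mu(a)=\sum_e\rho_ef_e(a_{S_e}),\qquad y_s(a)=\sum_e\ell_{s,e}f_e(a_{S_e}),
\]
where $\|\rho\|_1,\|\ell_s\|_1\le1$. Factors with $\rho_e=0$ are allowed; they only disturb the sensors. We assume $\rho_e\ne0$ for some factor with nonempty scope, since otherwise the regret is zero. By adding factors with zero coefficients, we may assume that each player lies in some scope.

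When $a$ is played, sensor $s$ returns a reading $Y_s$ from an unknown distribution $\nu_{s,a}$ with
\begin{equation}\label{eq:moment}
\E Y_s=y_s(a),\qquad \E|Y_s-y_s(a)|^{1+\eps}\le v,
\end{equation}
where $\eps\in(0,1]$ and $v>0$. We write $q=(1+\eps)/\eps$, so that $q\ge2$ and $q-1=1/\eps$. Let $\Delta_a=\max\mu-\mu(a)\in[0,2]$, and let $\A^\star$ be the set of optimal arms. The regret is $R_T=\E\sum_{t\le T}\Delta_{a(t)}$.

\subsection{Information structures}

Each sensor is read by a given set of players. In addition, player $i$ has a \emph{monitor}: after each round it receives a signal from a known distribution $Q_i(\cdot\mid a)$ on a finite set. This covers observed actions, hidden actions, and noisy or partial views of them. Given the joint arm, all readings and signals are independent of each other and of the past.

The action sets, scopes, coefficients, readers and monitors form the \emph{information structure}. All players know it, along with $\eps$, $v$ and $T\ge2$. The tables and the $\nu_{s,a}$ form the \emph{instance}. Each player acts on its own history and a random seed. Seeds may be shared, although our algorithms are deterministic. The minimax regret $R_T^\star$ is the infimum over such policies of the supremum of $R_T$ over instances.

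The factored form is forced by a natural invariance.

\begin{proposition}\label{prop:label}
Let $\mathcal F$ be a linear space of maps $(\mu,y_1,\dots,y_N):\A\to\mathbb R^{1+N}$. Suppose $F\circ\sigma\in\mathcal F$ whenever $F\in\mathcal F$ and $\sigma=(\sigma_i)$ with arbitrary maps $\sigma_i:\A_i\to\A_i$. Then $\mathcal F$ is the linear span of the means of a factored model.
\end{proposition}

\begin{proof}
Let $W_S$ be the space of vectors $x$ such that $x\,g(a_S)\in\mathcal F$ for every real function $g$ on $\A_S$. Let $\pi_i$ be the operator that substitutes $0$ for $a_i$. Any $F\in\mathcal F$ is the sum over $S\subseteq[M]$ of
\[
F_S=\prod_{i\in S}(I-\pi_i)\prod_{i\notin S}\pi_i\,F\in\mathcal F .
\]
Here $F_S$ depends only on $a_S$ and vanishes if a coordinate of $a_S$ is $0$. Given $b,b'\in\A_S$, let $\sigma_i$, $i\in S$, send $b_i'$ to $b_i$ and all other actions to $0$. Then $F_S\circ\sigma=F_S(b)\ind\{a_S=b'\}$, so $F_S(b)\in W_S$. It now suffices to take one factor of scope $S$ for each vector of a suitably scaled basis of $W_S$.
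\end{proof}

\subsection{Self-evaluating coalitions}

Player $i$ \emph{monitors} $j\ne i$ if $Q_i(\cdot\mid a)\ne Q_i(\cdot\mid a')$ for some $a,a'$ that differ only in coordinate $j$. Fix such arms for each such pair of players. Let $\gamma$ be the least of the resulting total variation distances, with $\gamma=1$ if there are none.

For a coalition $C$, let $\bar C$ be the smallest superset of $C$ containing everyone monitored by one of its members. Let $\Sigma(C)$ be the set of sensors read by some member of $\bar C$. Thus $\Sigma(C)=\bigcup_{i\in C}\Sigma(i)$. We call $C$ \emph{self-evaluating} if there are numbers $\lambda_s^C$ with
\[
\sum_{s\in\Sigma(C)}\lambda_s^C\,\ell_{s,e}=\rho_e\quad\text{whenever }S_e\cap C\ne\emptyset .
\]
In that case, for all $a,a'$ that agree outside $C$,
\begin{equation}\label{eq:self}
\mu(a)-\mu(a')=\sum_{s\in\Sigma(C)}\lambda_s^C\,\big(y_s(a)-y_s(a')\big).
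\end{equation}
Otherwise, linear duality gives a \emph{blind direction}: a vector $\zeta$ with $\|\zeta\|_\infty\le1$, supported on the factors whose scope meets $C$, such that
\begin{equation}\label{eq:blind}
\kappa:=\langle\rho,\zeta\rangle\in(0,1],\qquad\langle\ell_s,\zeta\rangle=0\quad(s\in\Sigma(C)).
\end{equation}

Two players are \emph{adjacent} if both lie in the scope of a factor with $\rho_e\neq0$. A coalition is \emph{connected} if it is connected under this relation. The structure is
\begin{itemize}
\item \emph{easy} if every connected coalition is self-evaluating;
\item \emph{hard} if every singleton is self-evaluating but some connected coalition is not;
\item \emph{hopeless} if some singleton is not self-evaluating.
\end{itemize}
The definition pools the sensors of a coalition, but it gives the members no means of communicating.

Let $r=\max_e|S_e|$, $d=\sum_e|\A_{S_e}|$ and $L=\log(NT^2)$. Let $\Lambda\ge1$ bound $\|\lambda^C\|_1$ over connected coalitions in the easy case, and over singletons in the hard case. The letter $P$ denotes a quantity bounded by a polynomial in $(Md)^r$, $N$, $\Lambda$, $1/\gamma$ and $v$. The polynomial depends only on $\eps$ and may change from line to line. In lower bounds, $c,c'>0$ depend only on the structure, $\eps$ and $v$.

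\subsection{Robust probes}

The algorithm uses data only through the following routine. It combines median-of-means, as in~\cite{bcl}, with signaling by observed actions, as in \cite{changlu,feng}.

\begin{lemma}\label{lem:probe}
For $w\in(0,1]$ there is a routine of fixed length, the \emph{probe} of an arm $a$ at precision $w$, in which player $i$ needs to know only $a_i$. Its regret is at most $PL(\Delta_a+w)w^{-q}$. Unless an error occurs, each player $i$ obtains an estimate within $w$ of $y_s(a)$ for every $s\in\Sigma(i)$. If the times and precisions of the probes are fixed in advance, an error occurs by round $T$ with probability at most $1/T$.
\end{lemma}

\begin{proof}
The players hold $a$ for $\lceil8L\rceil$ groups of $m=\lceil(8v)^{1/\eps}(2/w)^q\rceil$ rounds. The inequality of von Bahr and Esseen~\cite{vbe} bounds the centered $(1+\eps)$th moment of a group average by $2vm^{-\eps}$. So a group average is off by more than $w/2$ with probability at most $1/4$. By Hoeffding's inequality, the median of the averages is off by more than $w/2$ with probability at most $e^{-L}$. The readers clip the median to $[-1,1]$ and round it to the nearest multiple of $w$. The result takes $\lceil\log_2(4/w)\rceil$ bits.

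If $i$ monitors $j$, then $j$ can send $i$ a bit by choosing between the two fixed arms for $\lceil2L/\gamma^2\rceil$ rounds, while the others play the common coordinates. Hoeffding's inequality bounds the decoding error by $e^{-L}$. Each estimate is relayed in this way along at most $M$ prearranged links, reaching every $i$ with $s\in\Sigma(i)$. The relays take at most $PL/w\le PLw^{1-q}$ rounds.

An error is a bad median or a wrongly decoded bit. At most $N$ medians or bits are completed per round, and $NTe^{-L}=1/T$.
\end{proof}

Errors add at most $2$ to the regret. In all upper bounds we therefore analyze an error-free run, continued past round $T$ if necessary. Truncating a run only lowers its regret. A player whose data are inconsistent may act arbitrarily within the schedule.

\subsection{Short descriptions of sets of arms}\label{sec:lists}

Call $g:\A\to\mathbb R$ \emph{factored} if $g(a)=\sum_eg_e(a_{S_e})$ for some real tables $g_e$. For $x\in\A_C$, let $\phi_C(x)$ be the vector of indicators $\ind\{x_{S_e\cap C}=u\}$ over all $e$ and $u\in\A_{S_e\cap C}$. An empty intersection contributes the constant $1$. This vector has at most $d$ entries.

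A \emph{list} is a tuple $B=(b^0,\dots,b^d)$ in $\A_C$, and $b^0$ is its \emph{anchor}. Its \emph{hull} $[B]$ is the set of $x\in\A_C$ such that
\[
\phi_C(x)-\phi_C(b^0)=\sum_{j=1}^d\alpha_j\big(\phi_C(b^j)-\phi_C(b^0)\big)
\]
for some $\alpha_j\in[-1,1]$. Every nonempty $X\subseteq\A_C$ has a list with $B\subseteq X\subseteq[B]$. This is the barycentric spanner construction of~\cite{ak}. Fix $b^0\in X$, and from the vectors $\phi_C(x)-\phi_C(b^0)$, $x\in X$, choose a basis of their span with maximal volume. Cramer's rule gives $|\alpha_j|\le1$. Pad the list with copies of $b^0$.

Now take a partition of the players into \emph{clusters} $C$ with lists $B_C$. The \emph{leader} of $C$ is $\min C$. Put
\[
Z=\{z\in\{0,\dots,d\}^M: z\text{ has at most $r$ nonzero entries}\}
\]
and $H=2^r|Z|$, and note that $|Z|\le(1+Md)^r$. Let $a(z)$ be the arm in which each cluster $C$ plays entry number $z_{\min C}$ of its list. A player can play its part of $a(z)$ without knowing the other clusters.

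Let $\pi_C$ be the operator on functions that substitutes the anchor of $C$ for $a_C$, and let $\partial_C=I-\pi_C$. These operators commute and preserve factored functions. Let $z^j$ be $z$ with coordinate $j$ set to zero. If $j$ leads $C$, then $\partial_Cg(a(z))=g(a(z))-g(a(z^j))$. If $j$ is not a leader, then $a(z^j)=a(z)$.

\begin{lemma}\label{lem:interp}
For each $a\in\prod_C[B_C]$ there are numbers $\beta_z$ with $\sum_z|\beta_z|\le H$ such that $g(a)=\sum_{z\in Z}\beta_zg(a(z))$ for every factored $g$. Suppose $a$ agrees with $a(0)$ outside a union $D$ of clusters. Then $\beta$ can be computed from $a_D$ and the lists within $D$, and it involves only vectors $z$ supported on leaders in $D$.
\end{lemma}

\begin{proof}
Write $g=\sum_Ug_U$, where $U$ ranges over sets of clusters and $g_U=\prod_{C\in U}\partial_C\prod_{C\notin U}\pi_C\,g$. A table involves at most $r$ clusters, so $g_U=0$ for $|U|>r$. Each indicator $\ind\{a_{S_e}=u\}$ is a product of one entry from every $\phi_C(a_C)$, so $g$ is multilinear in these vectors.

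Expand $\phi_C(a_C)-\phi_C(b_C^0)$ for each $C\in U$. This writes $g_U(a)$ as a combination of the values $g_U(a(z))$, where $z$ has the leaders of $U$ as its support. The coefficients lie in $[-1,1]$ and do not depend on $g$. Each $g_U(a(z))$ is a signed sum of at most $2^r$ values $g(a(z'))$, with $z'$ obtained by zeroing entries of $z$. Each $z$ arises from at most one $U$, which gives the bound $H$. For the last claim, $g_U(a)=0$ if $U$ contains a cluster outside $D$.
\end{proof}

\subsection{A two-point bound}

Fix a coalition $C$ and tables $g_e,h_e$ that depend only on $a_{S_e\cap C}$, with $|g_e|\le1/2$ and $|h_e|\le1$. Call $a$ \emph{informative} if $\sum_e\ell_{s,e}h_e(a)\ne0$ for some $s\in\Sigma(C)$. Let $J$ be the number of rounds in which an informative arm is played.

\begin{lemma}\label{lem:two}
There is $\delta_0=\delta_0(\eps,v)>0$ such that the following holds for $0<\delta\le\delta_0$. Suppose that every arm with $a_C\ne\mathbf1$ has gap at least $\kappa\delta$ under $f^+=g+\delta h$, and every arm with $a_C=\mathbf1$ has gap at least $\kappa\delta$ under $f^-=g-\delta h$. Then there are instances with tables $f^\pm$ on which every policy satisfies
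\[
R_T^++R_T^-\ge\tfrac14\kappa\delta T\exp\!\big(-c'\delta^q\,\E^-J\big).
\]
\end{lemma}

\begin{proof}
We use rare large readings, as in~\cite{bcl}. Put $p=(4/v)^{1/\eps}(2\delta)^q$, and choose $\delta_0\le1/2$ so that $p\le1$. In instance $\pm$ let $\theta=\pm\frac12\sum_e\ell_{s,e}h_e(a)$. Set $Y_s=\sum_e\ell_{s,e}g_e(a)+W$, where $W$ equals $2\delta/p$, $-2\delta/p$ and $0$ with probabilities $p(1+\theta)/2$, $p(1-\theta)/2$ and $1-p$. The mean is correct, and $\E|W|^{1+\eps}=v/4$ implies~\eqref{eq:moment}. The divergence between the two laws of $Y_s$ is $p\theta\log\frac{1+\theta}{1-\theta}\le p$, and it vanishes if $\theta=0$.

The laws of the readings depend only on $a_C$, and the monitors of players in $\bar C$ depend only on $a_{\bar C}$. So the joint history of $\bar C$, including its seeds, evolves without any influence from the other players. By the chain rule, its laws satisfy $\mathrm{KL}(\mathbb P^-,\mathbb P^+)\le Np\,\E^-J$.

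Let $F$ be the event that $a_C=\mathbf1$ in at most $T/2$ rounds, which is determined by this history. Then
\[
R_T^++R_T^-\ge\tfrac12\kappa\delta T\big(\mathbb P^+(F)+\mathbb P^-(F^c)\big).
\]
The Bretagnolle--Huber inequality \cite[Thm.~14.2]{book} bounds the bracket below by $\frac12e^{-\mathrm{KL}(\mathbb P^-,\mathbb P^+)}$.
\end{proof}

\section{Easy Structures: Coalitions Evaluate Themselves}\label{sec:easy}

Two difficulties must be overcome. First, a player whose influence on others has size $w$ needs about $w^{-q}$ rounds to send them a bit. This is affordable only if the arms used have gaps of order $w$, and moving between such arms may require a whole group to deviate together. Second, private estimates can disagree about whether a weak channel exists.

\texttt{mMerge} (Algorithm~\ref{alg}) handles the first difficulty by growing clusters that transmit as a unit. It handles the second by letting the receiver alone decide whether a link exists. It takes precisions $1=w_0\ge w_1\ge\dots\ge w_n>0$. After stage $k$ it has a partition $\Pi_k$ into clusters and a directed \emph{hearing graph} $\G_k$ on the players. Each cluster $C$ has a set $X_C\subseteq\A_C$ of survivors and a list with $B_C\subseteq X_C\subseteq[B_C]$. No player needs to know all of $\Pi_k$ or $\G_k$. Put $\Gamma=60M^4\Lambda H$.

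We describe stage $k$. Write $w=w_k$, and let $a_k(z)$ be the arm $a(z)$ built from $\Pi_{k-1}$ and its lists. Clusters of $\Pi_{k-1}$ are called \emph{old}, and those of $\Pi_k$ \emph{new}. Players remember the data of all earlier stages, and every arbitrary choice follows a common rule.

\emph{Measuring.} For each $z\in Z$ the players probe $a_k(z)$ at precision $w$ and store the estimates $\hat y_s(z)$. Player $i$ \emph{hears} $j$ if
\begin{equation}\label{eq:hear}
|\hat y_s(z)-\hat y_s(z^j)|>4w
\end{equation}
for some $s\in\Sigma(i)$ and $z\in Z$. It stores one such pair $(s,z)$ as a witness. The graph $\G_k$ is $\G_{k-1}$ together with these edges $j\to i$.

\emph{Signaling.} Suppose each player holds a bit that is common to its old cluster. The routine $\texttt{Pulse}_k$ makes one probe at precision $w$ for each $(j,z)\in[M]\times Z$. The arm probed is $a_k(z)$ if $j$ holds $1$, and $a_k(z^j)$ otherwise. Only the cluster led by $j$, if there is one, needs to know which. A player who hears $j$ with witness $(s,z)$ decodes the bit by checking whether its new estimate for sensor $s$ is closer to $\hat y_s(z)$ or to $\hat y_s(z^j)$. At the end, each player replaces its bit by the OR of that bit and all decoded bits.

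The routine $\texttt{Flood}_0$ does nothing. The routine $\texttt{Flood}_k$ runs $\texttt{Flood}_{k-1}$ exactly $M$ times, with one $\texttt{Pulse}_k$ between consecutive runs. A player \emph{announces} a bit through a run of $\texttt{Flood}_k$ in which all others start with $0$.

\emph{Merging.} Each player in turn announces the bit $1$. Each player in turn then announces, in $M$ bits, the set of players whose $1$ reached it. The new clusters are obtained by splitting each strongly connected component of $\G_k$ into its connected components under adjacency.

\emph{Reporting.} Let $C$ be an old cluster with leader $j$. Assign each $s\in\Sigma(C)$ to the least $i\in C$ with $s\in\Sigma(i)$. For every $z\in Z$, player $i$ rounds
\begin{equation}\label{eq:report}
\frac1w\sum_{s\text{ assigned to }i}\lambda_s^C\big(\hat y_s(z)-\hat y_s(z^j)\big)
\end{equation}
to the nearest integer and reduces it modulo $\lceil5\Gamma w_{k-1}/w_k\rceil$. Each player in turn announces these residues, its old cluster, and its own coordinates of that cluster's list, in a format of fixed length.

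\emph{Eliminating.} For a new cluster $D$, let $V_D=\prod_{C\subseteq D}[B_C]$, the product being over old clusters. For $x\in V_D$ define
\[
u_D(x)=\mu\big(x,a_k(0)_{[M]\setminus D}\big)-\mu\big(a_k(0)\big).
\]
From the reports, the members of $D$ compute a common estimate $\hat u_D$, specified in Step~1 of Lemma~\ref{lem:elim}. With $\eta=15M^3\Lambda Hw$, they set
\begin{equation}\label{eq:survive}
X_D=\big\{x\in V_D:\hat u_D(x)\ge\textstyle\max_{V_D}\hat u_D-2\eta\big\}
\end{equation}
and choose a list for it.

\begin{algorithm}[t]
\caption{\texttt{mMerge}$(w_1,\dots,w_n)$}\label{alg}
\begin{algorithmic}[1]
\STATE $\Pi_0\gets$ singletons; $\G_0\gets$ the graph with no edges.
\STATE Player $i$ sets $X_{\{i\}}\gets\A_i$ and chooses a list for it.
\FOR{$k=1,\dots,n$}
\STATE Probe every $a_k(z)$; form $\G_k$ by~\eqref{eq:hear}.
\STATE Find the clusters of $\Pi_k$ using $\texttt{Flood}_k$.
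\STATE Announce old clusters, lists and the residues of~\eqref{eq:report}.
\STATE Each $D\in\Pi_k$ computes $X_D$ by~\eqref{eq:survive}, and a list $B_D$.
\ENDFOR
\STATE Each cluster plays its anchor in all remaining rounds.
\end{algorithmic}
\end{algorithm}

The timing of every step is fixed in advance, so Lemma~\ref{lem:probe} applies.

\begin{lemma}\label{lem:flood}
$\texttt{Flood}_k$ gives each player the OR of the initial bits of its ancestors in $\G_k$, itself included. Every cluster of $\Pi_k$ is connected and is a union of clusters of $\Pi_{k-1}$. Its members know it and receive each other's announcements.
\end{lemma}

\begin{proof}
We use induction on $k$; the claim about $\texttt{Flood}_0$ is trivial. An old cluster lies in one strongly connected component of $\G_{k-1}$. Its members therefore hold the same bit after $\texttt{Flood}_{k-1}$, as $\texttt{Pulse}_k$ requires. In a pulse, the new estimate is within $2w$ of the stored estimate for the arm actually played. By~\eqref{eq:hear} it is more than $2w$ from the other stored estimate, so decoding is correct.

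Thus ones are never erased, and they spread only along edges of $\G_k$. A simple path uses at most $M-1$ edges outside $\G_{k-1}$, so a one reaches every descendant.

In the merging step, player $i$ learns its ancestors and then the ancestor set of each of them. This determines its strongly connected component, and hence its new cluster. An old cluster is connected and lies in one strongly connected component of $\G_k$, so it lies in one new cluster.
\end{proof}

\begin{lemma}\label{lem:elim}
Suppose the clusters of $\Pi_0,\dots,\Pi_{k-1}$ are self-evaluating with $\|\lambda^C\|_1\le\Lambda$. Then
\begin{equation}\label{eq:invariant}
\A^\star\subseteq\prod_{D\in\Pi_k}X_D\subseteq\{a:\Delta_a\le\Gamma w_k\}.
\end{equation}
\end{lemma}

\begin{proof}
The claim holds for $k=0$ because $\Gamma\ge2$. Assume it for $k-1$. Write $w=w_k$, $a(z)=a_k(z)$ and $V=\prod_{C\in\Pi_{k-1}}[B_C]=\prod_{D\in\Pi_k}V_D$. The set $V$ contains $\A^\star$ and is closed under replacing the actions of an old cluster by its anchor.

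\emph{Step~1: Estimation within a new cluster.} Fix an old cluster $C\subseteq D$ and $z\in Z$. Let $m$ be the sum over $i\in C$ of the rounded values~\eqref{eq:report}. By~\eqref{eq:self},
\[
|mw-\partial_C\mu(a(z))|\le2\Lambda w+Mw/2\le3M\Lambda w.
\]
The induction hypothesis gives $|\partial_C\mu(a(z))|\le\Gamma w_{k-1}$. Hence $|m|\le2\Gamma w_{k-1}/w$, and the residues determine $m$.

If $z$ is supported on old leaders in $D$, zeroing its entries one at a time writes $\mu(a(z))-\mu(a(0))$ as a sum of at most $r\le M$ such increments. Lemma~\ref{lem:interp}, applied to $\mu-\mu(a(0))$, writes $u_D(x)$ as a combination of these differences. Define $\hat u_D(x)$ by substituting the estimate $mw$ for each increment. Then
\begin{equation}\label{eq:uerr}
|\hat u_D-u_D|\le3M^2\Lambda Hw\quad\text{on }V_D.
\end{equation}

\emph{Step~2: Clusters that stay apart barely interact.} Let $C,C'$ be old clusters in different new clusters. We claim that
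\begin{equation}\label{eq:mixed}
|\partial_C\partial_{C'}\mu|\le12\Lambda Hw\quad\text{on }V.
\end{equation}
If no member of $C$ is adjacent to a member of $C'$, the left side is zero. Otherwise $C$ and $C'$ lie in different strongly connected components of $\G_k$. So they cannot each contain a player who hears the other's leader. By symmetry, assume that nobody in $C'$ hears the leader of $C$ at stage $k$.

Then $|\partial_Cy_s(a(z))|\le6w$ for all $s\in\Sigma(C')$ and $z\in Z$. Since $\partial_Cy_s$ is factored, Lemma~\ref{lem:interp} gives $|\partial_Cy_s|\le6Hw$ on $V$. By~\eqref{eq:self} for $C'$,
\[
\partial_C\partial_{C'}\mu=\sum_{s\in\Sigma(C')}\lambda_s^{C'}\,(I-\pi_{C'})\,\partial_Cy_s,
\]
and \eqref{eq:mixed} follows.

\emph{Step~3: The reward is nearly additive.} Fix $a\in V$ and enumerate the old clusters as $C_1,C_2,\dots$. Let $a^t$ agree with $a$ on $C_1,\dots,C_t$ and with the anchors elsewhere. Obtain $\tilde a^t$ from $a^t$ by resetting to its anchor every old cluster outside the new cluster that contains $C_t$. Telescoping gives
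\begin{align*}
\mu(a)-\mu(a(0))&=\sum_t\partial_{C_t}\mu(a^t),\\
\sum_Du_D(a_D)&=\sum_t\partial_{C_t}\mu(\tilde a^t).
\end{align*}
There are at most $M$ terms and at most $M$ resets per term, and \eqref{eq:mixed} bounds the effect of each reset. Adding~\eqref{eq:uerr} over at most $M$ new clusters, we get
\begin{equation}\label{eq:add}
\Big|\mu(a)-\mu(a(0))-\sum_D\hat u_D(a_D)\Big|\le\eta\quad(a\in V),
\end{equation}
because $12M^2+3M^3\le15M^3$.

\emph{Step~4: Elimination.} Let $a^\star\in\A^\star$. Replacing $a_D^\star$ by a maximizer of $\hat u_D$ gives an arm in $V$ and cannot increase $\mu$. So \eqref{eq:add} yields $\hat u_D(a_D^\star)\ge\max\hat u_D-2\eta$, that is, $a_D^\star\in X_D$. Conversely, if $a\in\prod_DX_D$, then \eqref{eq:add} and~\eqref{eq:survive} give $\Delta_a\le2\eta+2M\eta\le4M\eta=\Gamma w$.
\end{proof}

\begin{lemma}\label{lem:cost}
Under the hypothesis of Lemma~\ref{lem:elim}, the regret of stage $k$ is at most
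\[
PL\log\Big(\frac{2w_{k-1}}{w_k}\Big)\sum_{l=1}^kM^{k-l}\,w_{l-1}w_l^{-q}.
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:invariant}, each $a_l(z)$ has gap at most $\Gamma w_{l-1}$. Probing it at precision $w_l$ costs at most $PLw_{l-1}w_l^{-q}$. One $\texttt{Pulse}_l$ makes $M|Z|$ such probes, and $\texttt{Flood}_k$ calls $\texttt{Pulse}_l$ at most $M^{k-l+1}$ times. Stage $k$ consists of $|Z|$ probes and one flood per announced bit. At most $P\log(2w_{k-1}/w_k)$ bits are announced.
\end{proof}

\begin{theorem}\label{thm:easy}
Let the structure be easy. Put $w_k=(2M)^{-k}$, and let $n\ge0$ be least with $w_n\le(L/T)^{1/q}$. Then on every instance \texttt{mMerge} satisfies
\[
R_T\le P\,T^{\frac1{1+\eps}}(\log T)^{\frac\eps{1+\eps}}.
\]
Conversely, $R_T^\star\ge c\,T^{1/(1+\eps)}$ for all large $T$.
\end{theorem}

\begin{proof}
\emph{Step~1: Upper bound.} All clusters are connected, hence self-evaluating, so Lemmas~\ref{lem:elim} and~\ref{lem:cost} apply at every stage. Since $1/\eps\ge1$,
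\[
M^{k-l}w_{l-1}w_l^{-q}=2M\cdot M^{k-l}w_l^{-1/\eps}\le2M\cdot2^{l-k}w_k^{-1/\eps}.
\]
Summing over $l$ and then over $k$ shows that, for any $n$,
\begin{equation}\label{eq:stages}
\text{the regret of stages }1,\dots,n\text{ is at most }PLw_n^{-1/\eps}.
\end{equation}
The remaining rounds cost at most $T\Gamma w_n$. If $n\ge1$, then $w_n$ is within a factor $2M$ of $(L/T)^{1/q}$, and both terms are at most $PT^{1/(1+\eps)}L^{\eps/(1+\eps)}$. If $n=0$, then $L\ge T$ and the bound $R_T\le2T$ suffices.

\emph{Step~2: Lower bound.} Choose $e$ with $\rho_e\ne0$ and $i\in S_e$. Apply Lemma~\ref{lem:two} with $C=\{i\}$, $g=0$, $\kappa=|\rho_e|$ and $h_e=\operatorname{sign}(\rho_e)\ind\{a_i=1\}$, all other tables of $h$ being zero. Informative arms have gap $\kappa\delta$ under $f^-$. So $R=\max(R_T^+,R_T^-)$ satisfies $\E^-J\le R/(\kappa\delta)$, and
\begin{equation}\label{eq:lbeasy}
R\ge c\,\delta T\exp(-c'\delta^{q-1}R).
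\end{equation}
Take $\delta=T^{-1/q}$. Then $x=\delta^{q-1}R$ satisfies $x\ge ce^{-c'x}$ and is therefore bounded away from zero. Finally, $\delta^{1-q}=T^{1/(1+\eps)}$.
\end{proof}

The lower bound applies in particular when every player reads every sensor and sees every action. An easy team thus learns with the same exponent as a central controller.

\section{Hard Structures: Players Evaluate Themselves, Some Coalition Cannot}

In a hard structure, the value of a joint deviation can still be found by changing one player's action at a time. The intermediate arms may be poor, however. The next theorem shows that no policy avoids paying for them.

\begin{theorem}\label{thm:hard}
Let the structure be hard. With $n=1$ and $w_1=T^{-1/(q+1)}$, on every instance \texttt{mMerge} satisfies
\[
R_T\le P\,T^{\frac{1+\eps}{1+2\eps}}\log^2T.
\]
Conversely, $R_T^\star\ge c\,T^{(1+\eps)/(1+2\eps)}$ for all large $T$.
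\end{theorem}

\begin{proof}
\emph{Step~1: Upper bound.} For $k=1$, Lemmas~\ref{lem:elim} and~\ref{lem:cost} require only that singletons be self-evaluating. They give
\[
R_T\le PL\log(2/w_1)\,w_1^{-q}+T\Gamma w_1+2.
\]
The claim follows because $q/(q+1)=(1+\eps)/(1+2\eps)$.

\emph{Step~2: Two good choices with a valley between them.} Let $C$ be connected and not self-evaluating, so $|C|\ge2$. Take $\zeta$ and $\kappa$ from~\eqref{eq:blind}, and let $\rho_{\min}$ be the least nonzero $|\rho_e|$. For factors whose scope meets $C$, define
\begin{align*}
g_e(a)&=-\tfrac12\operatorname{sign}(\rho_e)\,\ind\big\{a_{S_e\cap C}\notin\{\mathbf0,\mathbf1\}\big\},\\
h_e(a)&=\zeta_e\,\ind\{a_{S_e\cap C}=\mathbf1\}.
\end{align*}
All other tables are zero. Let $\delta\le\min(\delta_0,\rho_{\min}/4)$.

Under $f^\pm=g\pm\delta h$, the reward is $0$ if $a_C=\mathbf0$ and $\pm\kappa\delta$ if $a_C=\mathbf1$. Now suppose $a_C\notin\{\mathbf0,\mathbf1\}$. Since $C$ is connected, some factor with $\rho_e\ne0$ meets $C$ and has $a_{S_e\cap C}\notin\{\mathbf0,\mathbf1\}$. The reward is then at most $-\rho_{\min}/2+\delta\le-\rho_{\min}/4$. So Lemma~\ref{lem:two} applies.

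\emph{Step~3: Only the valley is informative.} We have $h(a)=0$ if $a_C=\mathbf0$, and $h(a)=\zeta$ if $a_C=\mathbf1$. By~\eqref{eq:blind}, none of these arms is informative. Hence $R=\max(R_T^+,R_T^-)$ satisfies $\E^-J\le4R/\rho_{\min}$, and
\begin{equation}\label{eq:lbhard}
R\ge c\,\delta T\exp(-c'\delta^qR).
\end{equation}
Take $\delta=T^{-1/(q+1)}$. Then $x=\delta^qR$ satisfies $x\ge ce^{-c'x}$, so $R=\Omega(T^{q/(q+1)})$.
\end{proof}

A player outside $\bar C$ may well be able to tell the two instances apart cheaply. Its actions influence nothing that $\bar C$ observes, so its knowledge is of no use.

\section{Hopeless Structures: Some Player Cannot Evaluate Itself}

\begin{theorem}\label{thm:hopeless}
If the structure is hopeless, then $cT\le R_T^\star\le2T$ for all $T$.
\end{theorem}

\begin{proof}
Let $\zeta$ be a blind direction for $C=\{i\}$. Take $g=0$, $h_e=\zeta_e\ind\{a_i=1\}$ and $\delta=\delta_0$. The rewards are $\pm\kappa\delta_0\ind\{a_i=1\}$, and no arm is informative. Lemma~\ref{lem:two} gives $R_T^++R_T^-\ge\kappa\delta_0T/4$. The upper bound holds because gaps are at most $2$.
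\end{proof}

The three classes are exhaustive and their exponents differ. Each condition in Table~\ref{tab:summary} is therefore both necessary and sufficient for its rate.

\section{Logarithmic Regret with Hidden Actions}

The two learnable classes also differ in their dependence on the smallest positive gap $\Delta$.

\begin{theorem}\label{thm:log}
Suppose no player monitors another and the structure is not hopeless. There is a policy, not depending on $\Delta$, such that
\[
R_T\le\begin{cases}P\,\Delta^{-1/\eps}\log T&\text{(easy)},\\ P\,\Delta^{-1-1/\eps}\log(4/\Delta)\log T&\text{(hard)}\end{cases}
\]
on every instance for which $\A^\star$ is a product set, for example a single arm.

Conversely, for each small $\Delta$ there are two such instances with the following property. For all large $T$, every policy has regret at least $c\Delta^{-1/\eps}\log T$ (easy) or $c\Delta^{-1-1/\eps}\log T$ (hard) on one of them.
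\end{theorem}

\begin{proof}
\emph{Step~1: Epochs.} Player $i$ keeps a set $\A_i'$, initially $\A_i$. Epoch $n=1,2,\dots$ runs the stages of \texttt{mMerge} afresh from $X_{\{i\}}=\A_i'$, with final precision $(2M)^{-n}$. It uses the $n$ stages of Theorem~\ref{thm:easy} in the easy case and one stage in the hard case. Player $i$ then replaces $\A_i'$ by the projection of its cluster's survivors onto coordinate $i$. The base case of Lemma~\ref{lem:elim} uses only $\A^\star\subseteq\prod_i\A_i'$, and \eqref{eq:invariant} preserves this inclusion.

\emph{Step~2: Discarded actions do not return.} Every player lies in some scope. So for $i\in C$ and $u\in\A_i$, the indicator $\ind\{x_i=u\}$ is a linear function of $\phi_C(x)$. If it vanishes on a list, it vanishes on the hull. The probes need no relays. Hence an epoch plays and retains only actions from the current sets $\A_i'$.

\emph{Step~3: Summing.} Let $n$ be least with $\Gamma(2M)^{-n}<\Delta$, so that $(2M)^{-n}\ge\Delta/(2M\Gamma)$. By~\eqref{eq:invariant}, the product of the survivor sets after epoch $n$ equals $\A^\star$. As $\A^\star$ is a product set, $\prod_i\A_i'=\A^\star$, and later epochs have no regret. The costs of epochs $1,\dots,n$ are bounded by a geometric sum, using \eqref{eq:stages} in the easy case and Lemma~\ref{lem:cost} with $k=1$ in the hard case. This gives the upper bounds.

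\emph{Step~4: Lower bounds.} The instances behind \eqref{eq:lbeasy} and \eqref{eq:lbhard} have product optimal sets and $\Delta=\kappa\delta$. Fix $\delta$ and let $T$ be large. If $R>\sqrt T$, the claim holds. Otherwise, taking logarithms shows that $c'\delta^{q-1}R$, respectively $c'\delta^qR$, is at least $\log(c\delta\sqrt T)\ge\frac14\log T$.
\end{proof}

\section{Examples}

Table~\ref{tab:examples} applies the test to five families. We omit the scaling of coefficients, which does not affect the class.

\begin{table}[t]
\caption{The effect of hiding actions ($M\ge2$).}
\label{tab:examples}
\centering
\begin{tabular}{lcc}
\toprule
Each player measures & \textbf{Observed} & \textbf{Hidden}\\
\midrule
The team reward & Easy & Easy\\
Each of its own factors & Easy & Easy\\
Its local sum (graph not a union of stars) & Easy & Hard\\
Its payoff, when the goal is a potential & Hard & Hard\\
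Its payoff, when the goal is total payoff & Easy & Hopeless\\
\bottomrule
\end{tabular}
\end{table}

\emph{Problems A, B and C.} Every player reads a sensor with $\ell_s=\rho$, so all three problems are easy with $\Lambda=1$. For Problem~C with means in $[-1,1]$ and a unique optimum, Theorem~\ref{thm:log} gives $O(\Delta^{-1/\eps}\log T)$ without knowledge of the gaps. Restarting with horizons $2^{2^j}$ makes this bound anytime. The additional logarithm in~\cite{feng} is therefore unnecessary.

\emph{Separate local rewards.} Suppose each player measures separately every factor whose scope contains it. Then every coalition is self-evaluating with $\Lambda=1$. For bounded $r$, the bound of Theorem~\ref{thm:easy} is polynomial in $M$ and in the total table size $d$.

\emph{Local sums.} Let the factors be the edges of a simple graph, let $\mu=\sum_ef_e$, and let player $i$ measure only $y_i=\sum_{e\ni i}f_e$. With observed actions the structure is easy, because $\sum_iy_i=2\mu$. The same identity on each component shows that it is enough for players to monitor their neighbors, however noisily.

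With hidden actions, singletons remain self-evaluating. Suppose both ends of an edge $\{i,j\}$ have another neighbor. For $C=\{i,j\}$, the outer edges force $\lambda_i=\lambda_j=1$, while the inner edge requires $\lambda_i+\lambda_j=1$. So the structure is hard. If there is no such edge, the graph is a disjoint union of stars. A connected coalition with at least two members then contains a center, whose sensor suffices, and the structure is easy.

In particular, take a triangle with two actions per player and finite variance. Hiding the actions raises the minimax regret from $\tilde\Theta(\sqrt T)$ to $\tilde\Theta(T^{2/3})$.

\emph{Potential games.} Let $y_i(a)=\mu(a)+f_i(a_{-i})$, with all tables unknown. This is the general exact potential game~\cite{ms}. Singletons are self-evaluating. The grand coalition is not, because canceling $f_i$ forces $\lambda_i=0$.

Our condition on singletons is thus the familiar alignment of private utilities with a team objective \cite{ms,wolpert}. The classification says that alignment is exactly what learning requires, and that learning at the bandit rate requires alignment of every connected coalition.

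\emph{Total payoff.} Let $y_i=f_i(a)$ and $\mu=\sum_if_i$. A singleton is self-evaluating only if all sensors are available to it. The structure is easy if the monitoring relation is strongly connected, and hopeless otherwise.

\emph{Small coalitions do not suffice.} Let $y_i(a)=\mu(a)+f_{i+1}(a_{i+1})$, with $\mu$ arbitrary and indices taken modulo $M\ge2$, and let actions be hidden. Every proper coalition $C$ has a member $i$ with $i+1\notin C$, so it is self-evaluating. The grand coalition is not. No bound on coalition size can therefore be imposed in the test.

\section{Conclusion}

For linear models with unlabeled actions, the exponent of the minimax regret is decided by which coalitions can evaluate their own deviations. No assumption about communication is needed in addition, since any interaction that matters supplies its own channel. The barrier between observed and hidden actions suggested in~\cite{feng} does not affect the rate when players measure the team reward. It can be a power of the horizon when they measure local sums.

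Several limitations remain. The polynomial $P$ is not optimized, and for a single factor of full scope it exceeds the constants of~\cite{feng}. The algorithm is not computationally efficient in general, and it uses a common clock and known $(\eps,v)$. The exact logarithmic factors in Theorems~\ref{thm:easy} and~\ref{thm:hard} are not determined. Finally, Theorem~\ref{thm:log} does not cover arbitrary ties, or structures whose class depends on their monitors.

\end{document}
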